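\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Separating skewness from kurtosis: two characterisations of two-piece distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the two-piece construction is the only way of skewing symmetric unimodal distributions under which location and skewness can be recovered with the wrong symmetric base. The competing mechanisms must depend analytically on the skewness parameter and satisfy some smoothness and growth conditions, but they may depend on the base in an arbitrary way. We also prove that, among scale mixtures of a regular kernel, the two-piece families are the only ones in which an unknown mixing distribution costs no Fisher information about skewness. The first result implies that robustness to the base requires a loss of smoothness at the mode, and that a location-scale family cannot have it for all of its shape parameters if there are two or more. We apply these results to double two-piece distributions, and show that main-body and tail skewness can both be recovered if a second length parameter is added.
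\end{abstract}

\tableofcontents

\section{Introduction}

We determine which skewing mechanisms allow skewness to be learned without a correct model for kurtosis. A skewing mechanism turns a symmetric base density into a family with parameters for location, scale and skewness. The base governs peakedness and tail weight, and it is rarely known. We call the mechanism \emph{base-robust} if fitting it with the wrong base leaves the Kullback--Leibler optimal location and skewness at their true values. Our main result is that the two-piece construction of Fechner (1897) is the only base-robust mechanism. No formula for the mechanism is assumed, and neither is linearity or continuity in the base. We do not even assume that the added parameter produces asymmetry. A second characterisation concerns efficiency, and treats location as a nuisance parameter. When tail weight is modelled by scale mixing, only two-piece families lose no information about skewness from having to estimate the mixing distribution.

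Many skewing mechanisms are available. They include the modulation of a symmetric density (Azzalini, 1985; Azzalini and Capitanio, 2003), transformations of the variable (Jones and Pewsey, 2009), probability integral transformations (Ferreira and Steel, 2006), the two-piece construction (Fern\'andez and Steel, 1998; Arellano-Valle et al., 2005) and the wider class of transformations of scale (Jones, 2014). How to choose among them is a central question in the reviews of Jones (2015) and Ley (2015). Rubio and Steel (2015) study double two-piece (DTP) distributions, which have separate parameters for tail weight, main-body skewness and tail skewness. Their priors and model comparisons rest on the distinct roles of these parameters, and this led us to ask when such a separation survives an error in the base. The closest earlier work is that of Jones and Anaya-Izquierdo (2011). They show that, in suitably parameterised two-piece families, location and skewness are orthogonal to scale and tail weight, and they remark that they know of no other four-parameter family with this feature. Our second characterisation is a converse to their result. Rossell and Rubio (2018) study two-piece normal and Laplace likelihoods under misspecification. Newey and Steigerwald (1997) show that a wrong likelihood identifies location if the true and fitted densities are both symmetric and unimodal. The form of our first question comes from Gouri\'eroux et al.\ (1984), who characterise linear exponential families by the consistency of their estimates of a mean under misspecification. In both of our characterisations the sufficiency of the two-piece form follows from classical arguments. Its necessity is, to our knowledge, new.

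Section 2 defines base-robustness and shows that two-piece distributions have this property. Section 3 states the two characterisations. In Section 4 we apply them to some standard families and to DTP distributions, and we construct a robust model for tail skewness. All proofs are in the Appendix.

\section{Skewing Mechanisms and Two-Piece Distributions}

Let $\mathcal U$ be the class of positive, continuous, even densities that are strictly decreasing on $[0,\infty)$. For any function $q$ and $\sigma>0$ we write $q_\sigma(x)=\sigma^{-1}q(x/\sigma)$, and call $q_\sigma$ a rescaling of $q$. Let $\phi$ be the standard normal density, and let $\N\subset\mathcal U$ be the class of finite scale mixtures $\sum_i w_i\phi_{\sigma_i}$. The two-piece version of an even density $f$ is
\begin{equation}\label{tp}
T_cf(x)=f\left(\frac{x}{1+c}\right)I(x<0)+f\left(\frac{x}{1-c}\right)I(x\geq0),\qquad c\in(-1,1).
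\end{equation}
It puts mass $(1+c)/2$ on the negative half-line. We write $K(p,q)=\int p\log(p/q)$ for the Kullback--Leibler divergence.

\subsection{Base-robust mechanisms}

Fix a class of bases $\mathcal F$ with $\N\subset\mathcal F\subset\mathcal U$, and an open interval $\Gamma$ containing $0$. A \emph{mechanism} assigns to each $f\in\mathcal F$ a family of bounded, positive, continuous densities $s(\cdot;\gamma,f)$, $\gamma\in\Gamma$, with $s(\cdot;0,f)=f$. The families assigned to different bases need not be related in any way. Location and scale are added as usual:
\[
s(x;\mu,\sigma,\gamma,f)=\frac1\sigma\, s\left(\frac{x-\mu}{\sigma};\gamma,f\right).
\]

Suppose that the data come from the family with base $f$ and that we fit the family with base $g$. Under the usual conditions, the maximum likelihood estimator and the posterior distribution converge to the parameter value that minimises $K$ (Berk, 1966; White, 1982). By equivariance we may take the true location and scale to be $0$ and $1$. The mechanism is \emph{base-robust} if
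\begin{equation}\label{robust}
\inf_{\mu,\sigma,\gamma'}K\{s(\cdot;\gamma,f),s(\cdot;\mu,\sigma,\gamma',g)\}
=\inf_{\sigma}K\{s(\cdot;\gamma,f),s(\cdot;0,\sigma,\gamma,g)\}
\end{equation}
for all $f,g\in\mathcal F$ and $\gamma\in\Gamma$. In words, no wrong value of location and skewness fits better than the true one. Nothing is required of the fitted scale, and the optimum need not be unique.

\subsection{Transformations that preserve the width of level sets}

A \emph{midline} is a continuous function $m$ on $[0,\infty)$ such that $r+m(r)$ and $r-m(r)$ both increase strictly to infinity. For $f\in\mathcal U$ define $p_{m,f}$ by
\[
p_{m,f}\{m(r)\pm r\}=f(r),\qquad r\geq0.
\]
Each level set of $f$ is translated without changing its length, so $p_{m,f}$ is a unimodal density. These are the transformation of scale densities of Jones (2014). The midline $m(r)=\mu-cr$ gives $T_cf(x-\mu)$. The next result is a form of the rearrangement inequality of Hardy et al.\ (1952, Chapter X).

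\begin{theorem}\label{suff}
Let $f,g\in\mathcal U$ with $\int f|\log f|<\infty$, and let $m$ and $\tilde m$ be midlines. Then
\[
K(p_{m,f},p_{\tilde m,g})\geq K(f,g),
\]
with equality if $\tilde m=m$. If $K(f,g)<\infty$, equality holds only in that case.
\end{theorem}

Thus the two-piece mechanism is base-robust. In fact, its true location and skewness are optimal at every fixed value of the fitted scale.

\section{Inference When the Base Is Unknown}

\subsection{Consistency}

We use the following regularity conditions.
\begin{enumerate}
\item[C1.] For each $f\in\mathcal F$ and compact $J\subset\Gamma$, the second moment of $s(\cdot;\gamma,f)$ is bounded over $\gamma\in J$, and $\sup_{\gamma\in J}|\log s(x;\gamma,f)|$ is bounded by a polynomial in $|x|$.
\item[C2.] For each $f\in\N$ there is $\eta>0$ such that $\log s(x;\gamma,f)$ is infinitely differentiable on each of $[0,\infty)\times[-\eta,\eta]$ and $(-\infty,0]\times[-\eta,\eta]$. Each partial derivative is bounded there by a polynomial in $|x|$, and $\sup_{|\gamma|\leq\eta}s(x;\gamma,f)$ decays faster than every power of $|x|$.
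\item[C3.] For each $f\in\N$ and $x\in\R$, the function $\gamma\mapsto s(x;\gamma,f)$ is real analytic on $\Gamma$.
\end{enumerate}
None of the bounds has to be uniform in $f$. Smoothness is only required for finite normal mixtures, and the Fisher information may be singular.

\begin{theorem}\label{main}
A mechanism satisfying C1--C3 is base-robust if and only if
\begin{equation}\label{form}
s(\cdot;\gamma,f)=T_{c(\gamma)}f_{\sigma_f(\gamma)}\qquad\text{for all } f\in\mathcal F,\ \gamma\in\Gamma,
\end{equation}
where $\sigma_f(\gamma)>0$, and $c:\Gamma\to(-1,1)$ is an analytic function with $c(0)=0$ that does not depend on $f$.
\end{theorem}

The factor $\sigma_f(\gamma)$ is absorbed by the scale parameter, and $c(\gamma)$ relabels the skewness parameter. So \eqref{form} describes the two-piece family in its various parameterisations. Note that the theorem does not assume that the skewed densities are unimodal, or that $\mu$ is their mode. Both properties are forced by \eqref{robust}. Without C3, the proof still shows that for $f\in\N$ a base-robust mechanism agrees with a two-piece mechanism to every order at $\gamma=0$.

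\begin{remark}
Condition C1 excludes bases with infinite variance. Suppose, however, that a mechanism is defined on the scale mixtures of normals in $\mathcal U$ and is weakly continuous in $f$. If its restriction to $\N$ is base-robust and satisfies C1--C3, then \eqref{form} extends from $\N$ to all these bases by the convergence of types theorem. This covers every Student-$t$ base.
\end{remark}

\begin{corollary}\label{cor}
\begin{enumerate}[(i)]
\item Let a base-robust mechanism satisfy C1--C3. If $s(x;\gamma,\phi)$ is twice differentiable at $x=0$ for some $\gamma$, then $s(\cdot;\gamma,f)$ is a rescaling of $f$ for every $f\in\mathcal F$.
\item Let $\Gamma$ instead be an open ball about the origin in $\R^d$, with $d\geq2$. Suppose that \eqref{robust} holds, and that C1--C3 hold along each line through the origin. Then $\gamma$ is not identifiable: two different values of $\gamma$ give the same location-scale family, for every base.
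\end{enumerate}
\end{corollary}

The jump in the second derivative at the mode is sometimes regarded as a defect of two-piece densities. Part (i) shows that it cannot be removed without losing base-robustness.

\subsection{Efficiency}

We now suppose that tail weight is modelled correctly, and ask what it costs to estimate it. Let $k(\cdot;\gamma)$, with $\gamma$ in an open interval $\Gamma$, be any family of positive continuous densities that satisfies the following condition.
\begin{enumerate}
\item[C4.] The function $\log k$ is continuously differentiable on each of $[0,\infty)\times\Gamma$ and $(-\infty,0]\times\Gamma$. The Fisher information matrix of $\sigma^{-1}k\{(x-\mu)/\sigma;\gamma\}$ is finite and continuous. At no $\gamma$ is the score for $\gamma$ a multiple of the score for $\sigma$.
\end{enumerate}
Consider the finite scale mixtures of this kernel, with positive weights:
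\begin{equation}\label{mix}
p(x)=\sum_{i=1}^n\frac{w_i}{\sigma\sigma_i}\,k\left(\frac{x-\mu}{\sigma\sigma_i};\gamma\right).
\end{equation}
Let $\mathcal I$ be the squared distance in $L^2(p)$ from the score for $\gamma$ to the span of the scores for $\mu$ and $\sigma$. This is the efficient information about $\gamma$ when the mixing distribution is known. Let $\mathcal I^*\leq\mathcal I$ be the corresponding quantity when the span also includes the scores for the $w_i$ and the $\sigma_i$. The equality $\mathcal I^*=\mathcal I$ is the necessary condition for adaptive estimation of Stein (1956); see also Bickel (1982). Unlike a zero in the information matrix, it does not depend on how location and scale are parameterised in \eqref{mix}.

\begin{theorem}\label{eff}
Under C4, we have $\mathcal I^*=\mathcal I$ for every mixture \eqref{mix} and every $\gamma\in\Gamma$ if and only if
\[
k(\cdot;\gamma)=T_{c(\gamma)}f_{\sigma(\gamma)}
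\]
for a fixed even density $f$ and continuously differentiable functions $c(\cdot)$ and $\sigma(\cdot)$.
\end{theorem}

The two characterisations are complementary. Theorem \ref{main} allows any dependence on the base. Theorem \ref{eff} fixes that dependence to be scale mixing, but it needs no analyticity, no symmetric member and no connection with the normal distribution, and it asks nothing about the estimation of location.

\section{Applications}

\subsection{Smooth skewed families}

With $\mathcal F=\N$, conditions C1--C3 hold for the modulated density $2f(x)\Phi(\gamma x)$, for the law of $\sinh(\operatorname{arcsinh}X+\gamma)$ with $X\sim f$, for the density $(1+\gamma)F(x)^\gamma f(x)$, and for the mean-variance mixture $\sum_iw_i\phi_{\sigma_i}(x-\gamma\sigma_i^2)$. Here $\Phi$ and $F$ are the distribution functions of $\phi$ and $f$. All four are smooth in $x$, so by Corollary \ref{cor} none is base-robust. Moreover, they cannot be repaired by redefining location and skewness separately for each base, as long as C1--C3 are retained.

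The skew-$t$ distribution of Azzalini and Capitanio (2003) is a scale mixture of skew-normals (see also Branco and Dey, 2001). The skew-normal kernel satisfies C4. By Theorem \ref{eff}, there are mixtures in this class for which estimating the mixing distribution reduces the information about skewness.

\subsection{Double two-piece distributions}

Let $f(\cdot;\delta)$ be a symmetric density with shape parameter $\delta$. The standardised DTP density of Rubio and Steel (2015) is proportional to
\[
\frac{f\{x/(1+\gamma);\delta_1\}}{f(0;\delta_1)}I(x<0)+\frac{f\{x/(1-\gamma);\delta_2\}}{f(0;\delta_2)}I(x\geq0),
\]
with $\delta_1=\delta(1+\zeta)$ and $\delta_2=\delta(1-\zeta)$. Setting $\zeta=0$ gives \eqref{tp}, which describes main-body skewness. Setting $\gamma=0$ gives their two-piece shape (TPSH) family, which describes tail skewness.

These two kinds of skewness behave differently under an error in the base. Take a Student-$t$ base with $\delta>2$, and restrict $\zeta$ so that $\delta_1,\delta_2>2$. The TPSH family then satisfies C1. For $\zeta\neq0$ its two tails have different orders, so it is not of the form \eqref{form}. Hence no base-robust mechanism satisfying C1--C3 contains it, however tail skewness is defined for the other bases. The same argument applies to an exponential power base. The TPSH Student-$t$ family also satisfies C4, since its score for $\zeta$ is unbounded while its score for scale is bounded. So Theorem \ref{eff} shows that allowing for scale contamination can reduce the information about $\zeta$.

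\subsection{A robust model for tail skewness}

Tail skewness can be made robust at the price of one further parameter. For $\gamma\in(-1,1)$, $\zeta\in[0,1)$ and $\tau>0$, put
\[
m(r)=\mu+r-l(r),\qquad l(r)=\frac{(1+\gamma)\tau}{1-\zeta}\left\{\left(1+\frac r\tau\right)^{1-\zeta}-1\right\}.
\]
Since $0<l'\leq1+\gamma<2$ and $l$ is unbounded, $m$ is a midline. Near $r=0$ it equals $\mu-\gamma r+O(r^2)$, so $\gamma$ controls the asymmetry of $p_{m,f_\sigma}$ about its mode. For a Student-$t$ base with $\delta$ degrees of freedom, the right tail has order $x^{-(\delta+1)}$ and the left tail has order $|x|^{-(\delta+1)/(1-\zeta)}$. Reflection gives the opposite ordering, and $\zeta=0$ gives the two-piece family.

The midline determines $(\mu,\gamma,\zeta)$, and also $\tau$ when $\zeta>0$. By Theorem \ref{suff}, these parameters keep their true values under any fitted base with finite divergence. This does not contradict Corollary \ref{cor}. The transition length $\tau$ is measured in the units of the data, so in location-scale form the model has a third shape parameter $\tau/\sigma$, and the fitted value of that ratio does depend on the base.

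\section{Concluding Remarks}

We have given two precise meanings to the aim of modelling skewness separately from kurtosis, one based on consistency and one on efficiency. Each of them singles out the two-piece construction. This gives an inferential reason for choosing that construction, in addition to its tractability. The protection is against a wrong base only. Whether the asymmetry of a data set is of two-piece form still has to be checked, and the model in Section 4.3 provides an alternative against which to check it.

Two questions remain open. We do not know whether analyticity can be dropped from Theorem \ref{main}. Nor do we know whether, for arbitrary mechanisms, robustness of $\gamma$ alone forces the two-piece form up to a shift of location. Theorem \ref{eff} answers the analogous questions about information for scale mixtures.

\section*{Appendix}

\subsection*{Proof of Theorem 1}

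Write $p=p_{m,f}$ and $q=p_{\tilde m,g}$. Let $E(r)$ and $\tilde E(r)$ be the open intervals of half-length $r$ centred at $m(r)$ and $\tilde m(r)$. The measures $d\nu=-df$ and $d\lambda=-d\log g$ have full support on $(0,\infty)$, and
\[
p(x)=\int I\{x\in E(r)\}\,d\nu(r),\qquad \log\frac{g(0)}{q(x)}=\int I\{x\notin\tilde E(r')\}\,d\lambda(r').
\]
Therefore
\[
\int p\log\frac{g(0)}{q}=\iint|E(r)\setminus\tilde E(r')|\,d\nu(r)\,d\lambda(r')\geq\iint2(r-r')_+\,d\nu(r)\,d\lambda(r').
\]
If $\tilde m=m$ the intervals are nested and equality holds. Taking $m=\tilde m=0$ shows that the right-hand side is $\int f\log\{g(0)/g\}$. If $m(r_0)\neq\tilde m(r_0)$ for some $r_0>0$, the two integrands differ on a neighbourhood of $(r_0,r_0)$. The result follows because $\int p\log p=\int f\log f$. \qed

\subsection*{Auxiliary results for Theorem 2}

Write $\ip ab=\int_\R ab$ and $\psi_g=-g'/g$. For $g\in\N$, the ratio $\psi_g(x)/x$ lies between two positive constants, and all derivatives of $\log g$ have polynomial growth. Let $f$ be an even density with finite variance. We say that $g\in\N$ is \emph{matched} to $f$ if $x\psi_g$ is strictly increasing on $(0,\infty)$ and $\ip f{x\psi_g}=1$. In that case $\sigma=1$ is the unique maximiser of $\ip f{\log g_\sigma}$, as is seen by differentiating in $\log\sigma$. We shall use two elementary facts.
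\begin{enumerate}
\item[(A)] Let $a$ be even, with $a\,e^{-\beta x^2}$ integrable for all $\beta>0$. If $\ip a{e^{-\beta x^2}}=0$ for uncountably many $\beta$, then $a=0$ almost everywhere. This is uniqueness of the Laplace transform.
\item[(B)] Let $p$ and $q$ range over densities whose logarithms are bounded in absolute value by a common polynomial, and let the second moment of $q$ be bounded. Then $K(p,q_\sigma)\to\infty$ uniformly as $\sigma\to0$ or $\sigma\to\infty$. Indeed, $K(p,q_\sigma)\geq-(\int_1^2p)\log(\int_1^2q_\sigma)-\log2$, where the first integral is bounded away from zero and the second tends to zero uniformly.
\end{enumerate}

\begin{lemma}\label{moment}
Let $a,a_1,\dots,a_n$ be even functions of polynomial growth, and let $m$ be an interior point of $\{(\ip f{a_1},\dots,\ip f{a_n}):f\in\N\}$. Suppose that $\ip fa=0$ for every $f\in\N$ with $\ip f{a_i}=m_i$ for all $i$. Then $a$ is almost everywhere a linear combination of the $a_i-m_i$.
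\end{lemma}

\begin{proof}
The convex set $C=\{(\ip f{a_1},\dots,\ip f{a_n},\ip fa):f\in\N\}$ has only the point $(m,0)$ above $m$. If $C$ had an interior point, joining it to a point of $C$ on the far side of $m$ would give an interior point above $m$. So $C$ lies in a hyperplane through $(m,0)$. This hyperplane is not vertical, because the projection of $C$ has nonempty interior. Now apply (A).
\end{proof}

\begin{lemma}\label{det}
Let $f$ be an even density with finite variance, let $h$ be odd with $xh$ integrable, and let $t_0>0$. Suppose that $\ip h{\psi_g}=0$ for every $g$ matched to $f$ of the form
\[
g\propto e^{-ax^2}(1+te^{-\beta x^2}),\qquad 1\leq a/\beta\leq2,\quad 0\leq t\leq t_0.
\]
Then $h=0$ almost everywhere.
\end{lemma}

\begin{proof}
Let $a_0=1/\ip f{2x^2}$ and fix $\beta\in(a_0/2,a_0)$. For each small $t\geq0$ there is a matched $g$ of the stated form, with $a$ close to $a_0$. The case $t=0$ gives $\ip hx=0$. Hence $\ip h{xe^{-\beta x^2}/(1+te^{-\beta x^2})}=0$ for small $t>0$. Let $t\to0$ and apply (A) to $xh$.
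\end{proof}

The next lemma is the main step. It solves the linearised form of the requirement on location.

\begin{lemma}\label{key}
For each $f\in\N$ let $u_f$ be an odd continuous function that is smooth on $[0,\infty)$ and has a derivative of polynomial growth. Suppose that $u_{f_\sigma}(x)=u_f(x/\sigma)$, and that
\begin{equation}\label{lin}
\ip{fu_f}{\psi_g}=\ip f{u_g'}\qquad\text{whenever $g$ is matched to $f\in\N$.}
\end{equation}
Then there is a constant $b$ such that $u_f=b|x|\psi_f$ for all $f\in\N$.
\end{lemma}

\begin{proof}
Integration by parts shows that $u_f=|x|\psi_f$ satisfies all the hypotheses, so we may subtract any multiple of it. The proof uses two linear structures: the left side of \eqref{lin} is linear in $\log g$, and the right side is linear in $f$.

\emph{(i) Linearity in $\log g$.} Fix $t\in(0,1/4]$ and put
\[
\omega(x)=\frac{te^{-x^2}}{1+te^{-x^2}},\qquad J_t(x)=\int_0^xy^2\omega(y)\,dy,\qquad W_t=\spn\{x,x^3,J_t\}.
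\]
At infinity $J_t$ has a positive limit and $x^3\omega$ tends to zero. It follows that $x,x^3,J_t,x\omega,x^3\omega$ are linearly independent. Since $J_t$ and $J_{t'}$ are bounded and not proportional for $t\neq t'$, we also have $W_t\cap W_{t'}=\spn\{x,x^3\}$.

For $j=0,1,2$, let $g^{\alpha,j}\in\N$ be proportional to $e^{-\alpha x^2}(1+te^{-x^2})^j$, and write $U_j(\alpha)$ for $u_g$ with $g=g^{\alpha,j}$. For this $g$ we have $\psi_g=2x(\alpha+j\omega)$. As $x^2\omega\leq t/e$, the function $x\psi_g$ is strictly increasing on $(0,\infty)$ when $\alpha\geq t$.

The set of pairs $(m_1,m_2)=(\ip f{2x^2},\ip f{2x^2\omega})$, $f\in\N$, is convex, and by (A) it is not contained in a line. Let $\Omega$ be the part of its interior where $m_1<2$. Then $m_1$ takes every value in $(0,2)$ on $\Omega$, and $0<m_2<t$. For $m\in\Omega$ put $\alpha_j=(1-jm_2)/m_1$, so that $\alpha_j\geq t$ and $\alpha_2=2\alpha_1-\alpha_0$. The pairs $(\alpha_0,\alpha_1)$ form a connected open set $O$, on which each coordinate takes every value in $(1/2,\infty)$.

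All three densities $g^{\alpha_j,j}$ are matched to every $f\in\N$ with moments $m$, and their functions $\psi_g$ are in arithmetic progression. So \eqref{lin} shows that the derivative of $U_0(\alpha_0)-2U_1(\alpha_1)+U_2(\alpha_2)$ has mean zero under every such $f$. By Lemma \ref{moment} and an integration,
\[
U_0(\alpha_0)-2U_1(\alpha_1)+U_2(2\alpha_1-\alpha_0)\in W_t,\qquad(\alpha_0,\alpha_1)\in O.
\]
Comparing the points $(\alpha_0,\alpha_1)$ and $(\alpha_0+2d,\alpha_1+d)$ gives, for small $|d|$,
\begin{equation}\label{pex}
U_0(\alpha_0+2d)-U_0(\alpha_0)-2\{U_1(\alpha_1+d)-U_1(\alpha_1)\}\in W_t.
\end{equation}
Use this at $\alpha_0=1$ and at $\alpha_0=1-2d$, with the same $\alpha_1$, and subtract. This yields $U_0(1+2d)-2U_0(1)+U_0(1-2d)\in W_t$.

By the scaling hypothesis, $U_0(\alpha)(x)=V(\alpha x^2)$ for $x>0$, where $V$ is smooth on $(0,\infty)$. Dividing by $4d^2$ and letting $d\to0$ shows that $x^4V''(x^2)$ agrees on $(0,\infty)$ with an element of $W_t$. This holds for every $t$, so it is a combination of $x$ and $x^3$. Integrating twice and using $V(0+)=0$, we obtain $V(y)=b_1y^{1/2}+b_2y+b_3y^{3/2}$.

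Subtract $(b_2/2)|x|\psi_f$ from every $u_f$. It remains to prove that now $u_f=0$ for all $f$. We have
\begin{equation}\label{normal}
U_0(\alpha)=b_1\alpha^{1/2}x+b_3\alpha^{3/2}x^3\in W_t.
\end{equation}
By \eqref{pex}, $U_1(\alpha)$ is locally constant modulo $W_t$ on $(1/2,\infty)$. Hence
\begin{equation}\label{const}
U_1(2)-U_1(1)\in W_t.
\end{equation}

\emph{(ii) Linearity in $f$.} Write $h_f=fu_f$. We show that, for a mixture $f=\theta e+(1-\theta)\tilde e$ of two different normal densities in $\N$,
\begin{equation}\label{two}
h_f-\theta h_e-(1-\theta)h_{\tilde e}\in\spn\{xe,x\tilde e\}.
\end{equation}
Choose normal densities $e_1,\dots,e_4\in\N$ with variances $v_1<\dots<v_4$, the middle two being $e$ and $\tilde e$. Let $X=\spn\{xe_1,\dots,xe_4\}$, and identify their mixtures with the simplex $\Sigma$ of weights. By (A) we can choose $\beta_1,\dots,\beta_4>0$ so that the matrix with entries $\ip{e_i}{x^2e^{-\beta_jx^2}}$ is invertible. Consider
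\[
g\propto e^{-\alpha x^2}B(x),\qquad B(x)=1+\sum_{j=1}^4z_je^{-\beta_jx^2},\qquad \chi_i(g)=\ip{e_i}{x\psi_g}-1.
\]
For $z$ small and $\alpha$ in a compact subset of $(0,\infty)$, the Jacobian $\partial\chi/\partial z$ is invertible, and the derivative of $x\psi_g$ with respect to $x^2$ is at least $\alpha$. If also all $z_j>0$, then $g\in\N$, and $g$ is matched to all mixtures in the section $\Sigma_\chi=\{w\in\Sigma:w\cdot\chi=0\}$, where $\chi=\chi(g)$.

We claim that $f\mapsto h_f$ is affine modulo $X$ on this section. Take $f^0,f^1$ in it and $a\in[0,1]$, and let $h=h_{af^0+(1-a)f^1}-ah_{f^0}-(1-a)h_{f^1}$. Since the Jacobian is invertible, there is $\xi\in X$ such that $\ip{h-\xi}{\psi_g}$ has zero gradient in $z$ at the given point. Now add a term $\epsilon e^{-\beta x^2}$ to $B$, with $\beta>0$ arbitrary and $\epsilon\geq0$ small. By the implicit function theorem we can adjust $z$ so that $\chi$ stays fixed. Along this curve $\ip\xi{\psi_g}$ is constant, and $\ip h{\psi_g}=0$ by \eqref{lin}. Differentiating at $\epsilon=0$ gives
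\[
0=-\ip{h-\xi}{(e^{-\beta x^2}/B)'}=\ip{(h-\xi)'/B}{e^{-\beta x^2}}.
\]
As $\xi$ does not depend on $\beta$, (A) shows that $(h-\xi)'=0$. Both functions are odd and continuous, so $h=\xi$. This proves the claim.

We next join these sections together. Let $w^0\in\Sigma$ differ from the vertices $e_1$ and $e_4$, so that its variance $v$ lies in $(v_1,v_4)$. Take small positive $z_j$, and solve $w^0\cdot\chi(g)=0$ for $\alpha$, which is then close to $1/(2v)$. The resulting vector $\chi^0$ is close to $(v_i/v-1)_i$, so it has entries of both signs. Varying $z$ shows that the claim holds for every $\chi$ near $\chi^0$.

Let $H(w)$ be the value at $h_f$, $f=\sum_iw_ie_i$, of an arbitrary linear functional that vanishes on $X$. Suppose first that $w^0$ is interior to $\Sigma$, and choose a nonzero direction $d^0$ parallel to $\Sigma_{\chi^0}$. For $(w,d)$ near $(w^0,d^0)$, the projection of $\chi^0$ on $\{w,d\}^\perp$ is near $\chi^0$. So $H$ is affine on every chord of $\Sigma$ that passes near $w^0$ with direction near $d^0$. Use three independent such directions as coordinate axes. In a small box, $H$ is affine in each coordinate separately, and is therefore a polynomial. Its second derivative vanishes in an open set of directions, so it is affine in the box. It follows that $H$ is affine on the interior of $\Sigma$.

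If $w^0$ is on the boundary, the section $\Sigma_{\chi^0}$ still meets the interior, because $\chi^0$ has entries of both signs. So the same affine formula holds at $w^0$. Thus the left side of \eqref{two} lies in $X$. Repeating the argument with different $e_1$ and $e_4$ proves \eqref{two}.

\emph{(iii) Elimination of $b_3$ and $b_1$.} Let $g=g^{\alpha,1}$. Its two normal components account for the fractions $1-\omega$ and $\omega$ of its value at $x$. By \eqref{normal} and \eqref{two}, there are numbers $p(\alpha)$ and $q(\alpha)$, depending also on $t$, such that
\[
U_1(\alpha)=p(\alpha)x+q(\alpha)\psi_g+b_3x^3\left[\alpha^{3/2}+\{(\alpha+1)^{3/2}-\alpha^{3/2}\}\omega\right].
\]
Insert this in \eqref{const}. The coefficient of $x^3\omega$ gives $b_3=0$, and the coefficient of $x\omega$ gives $q(1)=q(2)$.

We now have $u_{\phi_\sigma}=\kappa x/\sigma$, with $\kappa=b_1/\sqrt2$. Let $\alpha\in[1,2]$, let $\rho^2$ be the variance of $g$, and define $\sigma$ by $\ip{\phi_\sigma}{x\psi_g}=1$. Then $\phi_\rho$ is matched to $g$, and $g$ is matched to $\phi_\sigma$. For these two pairs, \eqref{lin} reads
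\begin{equation}\label{pq}
p\rho^2+q=\kappa\rho,\qquad p\sigma^2+q=\kappa\sigma,
\end{equation}
where we have used $\ip g{x\psi_g}=1$ and $\ip{\phi_\sigma}{u_g'}=\sigma^{-2}\ip{\phi_\sigma}{xu_g}$.

We check that $\rho\neq\sigma$ for small $t$. The components of $g$ have variances $v_1=1/(2\alpha)$ and $v_2=1/(2\alpha+2)$, and the weight $\theta$ of the second is of exact order $t$. Put $G(v)=\ip{\phi_{\sqrt v}}{x^2e^{-x^2}}=v(1+2v)^{-3/2}$. Since $\phi_\rho$ and $g$ have equal variances and $\int|\phi_\rho-g|=O(t)$,
\[
\ip{\phi_\rho}{x\psi_g}-1=\ip{\phi_\rho-g}{2x^2\omega}=2t\{G(\rho^2)-(1-\theta)G(v_1)-\theta G(v_2)\}+O(t^3).
\]
The function $G''(v)=(3v-6)(1+2v)^{-7/2}$ is negative on $[0,1/2]$, so the term in braces is at least a positive multiple of $t$. All these bounds are uniform in $\alpha\in[1,2]$. Hence $\rho\neq\sigma$ for $0<t\leq t_0$, say.

Solving \eqref{pq} gives $p=\kappa/(\rho+\sigma)$ and $q=\kappa\rho\sigma/(\rho+\sigma)$. As $t\to0$, both $\rho$ and $\sigma$ tend to $(2\alpha)^{-1/2}$, so $q(\alpha)\to\kappa(8\alpha)^{-1/2}$. Then $q(1)=q(2)$ forces $\kappa=0$, and so $p=q=0$. Thus $u_g=0$ for every $g$ of the form in Lemma \ref{det}. That lemma and \eqref{lin} give $fu_f=0$ for all $f\in\N$.
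\end{proof}

\subsection*{Proof of Theorem 2}

A bounded density with finite variance has finite entropy, so sufficiency follows from Theorem \ref{suff}. For necessity, assume \eqref{robust}.

\emph{(i) Agreement to every order on $\N$.} We show by induction on $n$ that there are polynomials $c$ and $\sigma_f$, with $c(0)=0$, $\sigma_f(0)=1$ and $c$ independent of $f$, such that
\begin{equation}\label{ind}
s(x;\gamma,f)=T_{c(\gamma)}f_{\sigma_f(\gamma)}(x)+O(\gamma^n)\qquad\text{for each } x\in\R,\ f\in\N.
\end{equation}
The case $n=1$ is clear. Assume \eqref{ind} and, for small $\gamma$, replace $s(x;\gamma,f)$ by $\sigma_f(\gamma)s\{\sigma_f(\gamma)x;\gamma,f\}$. This only reparameterises the scale, and it preserves C2. Write $\ell_f(x,\gamma)$ for the logarithm of the new density. By Taylor's theorem,
\begin{equation}\label{taylor}
\ell_f(x,\gamma)=\log T_{c(\gamma)}f(x)+\gamma^nv_f(x)+\gamma^{n+1}R_f(x,\gamma).
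\end{equation}
Here $v_f$ is continuous. Both $v_f$ and $R_f$ are smooth on each side of $x=0$, and they and their derivatives have polynomial growth, uniformly in small $\gamma$.

Take $f,g\in\N$ such that $K(f,g_\sigma)$ has a unique minimiser $\sigma_0$. By (B) and dominated convergence, for small $\gamma$ the right side of \eqref{robust} is attained at some $\sigma_\gamma$, and $\sigma_\gamma\to\sigma_0$ as $\gamma\to0$. By \eqref{robust}, the point $(0,\sigma_\gamma,\gamma)$ is also optimal in location and skewness. The function $\ell_g$ is continuous and piecewise smooth, with polynomially bounded derivatives, so we may differentiate under the integral. This gives
\begin{equation}\label{score}
\int e^{\ell_f(x,\gamma)}(\partial_x\ell_g)(x/\sigma_\gamma,\gamma)\,dx=0,\qquad
\int e^{\ell_f(x,\gamma)}(\partial_\gamma\ell_g)(x/\sigma_\gamma,\gamma)\,dx=0.
\end{equation}
By Theorem \ref{suff}, the same equations hold at every scale when $\ell_f$ and $\ell_g$ are replaced by $\log T_{c(\gamma)}f$ and $\log T_{c(\gamma)}g$. Subtract those equations from \eqref{score}, divide the first difference by $\gamma^n$ and the second by $n\gamma^{n-1}$, and let $\gamma\to0$. By \eqref{taylor}, C2 and dominated convergence,
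\begin{equation}\label{limit}
\ip{fv_f}{\psi_g(\cdot/\sigma_0)}=\ip f{v_g'(\cdot/\sigma_0)},\qquad \ip f{v_g(\cdot/\sigma_0)}=0.
\end{equation}

The first equation involves only the odd parts of $v_f$ and $v_g$. Choose one representative $f$ from each class of rescalings in $\N$, and define $u_{f_\sigma}(x)$ as the odd part of $v_f(x/\sigma)$. Then \eqref{limit} implies \eqref{lin}. By Lemma \ref{key}, the odd part of $v_f$ is $b|x|\psi_f$ for each representative. Changing the representative of one class does not change $b$, so this holds for every $f\in\N$.

The second equation determines the even parts. Fix $g\in\N$, let $\tilde f\in\N$ satisfy $\ip{\tilde f}{x\psi_g}=1$, and put $f=(1-\epsilon)g+\epsilon\tilde f$. The function $\ip g{\log g_\sigma}$ has its unique maximum at $\sigma=1$, has negative second derivative there, and tends to $-\infty$ at both ends. The function $\ip{\tilde f}{\log g_\sigma}$ is smooth, bounded above and stationary at $\sigma=1$. So $\sigma_0=1$ for all small $\epsilon\geq0$, and \eqref{limit} gives $\ip{\tilde f}{v_g}=0$. As $\ip{\phi_\sigma}{x\psi_g}$ takes every positive value, Lemma \ref{moment} applies. It shows that the even part of $v_g$ is $\lambda_g(x\psi_g-1)$ for some number $\lambda_g$.

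The derivatives of $\log T_cf_\sigma$ at $(c,\sigma)=(0,1)$ are $-|x|\psi_f$ and $x\psi_f-1$. Therefore \eqref{ind} holds at order $n+1$ with the polynomials $c(\gamma)-b\gamma^n$ and $\sigma_f(\gamma)(1+\lambda_f\gamma^n)$.

\emph{(ii) Exact agreement on $\N$.} Return to the original mechanism and fix $f\in\N$. Define $\sigma_f(\gamma)=f(0)/s(0;\gamma,f)$, and define $a_\pm(\gamma)>0$ by $f\{a_\pm(\gamma)\}=\sigma_f(\gamma)s(\pm1;\gamma,f)$. Let $\Gamma_0$ be the largest interval about $0$ on which both right-hand sides are less than $f(0)$. Since $f$ is analytic and $f'<0$ on $(0,\infty)$, C3 makes these functions analytic on $\Gamma_0$. For $x\geq0$, the two sides of
\[
\sigma_f(\gamma)s(\pm x;\gamma,f)=f\{a_\pm(\gamma)x\}
\]
have the same Taylor series at $\gamma=0$, by \eqref{ind}. So they are equal on $\Gamma_0$. If $\Gamma_0$ had an endpoint in $\Gamma$, one of $a_\pm$ would tend to zero there, and the density at that endpoint would be a positive constant on a half-line. Hence $\Gamma_0=\Gamma$.

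Since $s$ integrates to one, we can write $1/a_\pm=\sigma_f(1\mp c_f)$, where $c_f$ is analytic with values in $(-1,1)$. By \eqref{ind}, the Taylor series of $c_f$ does not depend on $f$. This proves \eqref{form} on $\N$.

\emph{(iii) Every other density in the mechanism is two-piece.} Let $g\in\mathcal F$, $p=s(\cdot;\gamma,g)$ and $c=c(\gamma)$. Define an even density $\bar p$ and an odd function $h$ by setting, for $z>0$,
\[
\bar p(z)=\tfrac{1-c}2\,p\{(1-c)z\}+\tfrac{1+c}2\,p\{-(1+c)z\},\qquad h(z)=p\{(1-c)z\}-p\{-(1+c)z\}.
\]
For $f\in\N$ we have $\ip p{\log T_cf_\sigma}=\ip{\bar p}{\log f_\sigma}$. If $f$ is matched to $\bar p$, this is largest at $\sigma=1$. By \eqref{robust} and (ii), $\mu=0$ then maximises $\int p(x)\log T_cf(x-\mu)\,dx$. The derivative at $\mu=0$ is $\ip h{\psi_f}/2$, so Lemma \ref{det} gives $h=0$. Thus $s(\cdot;\gamma,g)=T_{c(\gamma)}g^\gamma$ for even densities $g^\gamma$. These satisfy the bounds in C1, and $g^0=g$.

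\emph{(iv) The density $g^\gamma$ is a rescaling of $g$.} For $f\in\N$ put
\[
L_\gamma(f,\theta)=\ip f{\log(g^\gamma)_{e^\theta}}=\int e^\theta f(e^\theta z)\log g^\gamma(z)\,dz-\theta,\qquad M_\gamma(f)=\max_\theta L_\gamma(f,\theta).
\]
Let $\gamma$ and $\gamma'$ range over a compact subinterval of $\Gamma$. By (B), the maximisers stay in a compact set. By C1, $L_\gamma$ is analytic in $\theta$, and its second derivative is bounded on compact sets, uniformly in $\gamma$.

Let $\pi_\pm(\gamma)=\{1\mp c(\gamma)\}/2$ and $d_\pm=\log\{\pi_\pm(\gamma')/\pi_\pm(\gamma)\}$. Under $T_{c(\gamma)}f$, the expectation of $\log s(\cdot;0,e^\theta,\gamma',g)$ is
\[
\sum_\pm\pi_\pm(\gamma)\{L_{\gamma'}(f,\theta+d_\pm)+d_\pm\}.
\]
By \eqref{robust} and scale equivariance, this is at most $M_\gamma(f)$. Choose $\theta$ to maximise $L_{\gamma'}(f,\cdot)$. Both $d_\pm^2$ and $\sum_\pm\pi_\pm(\gamma)d_\pm$ are $O\{(\gamma-\gamma')^2\}$, so
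\[
M_\gamma(f)\geq M_{\gamma'}(f)-C(\gamma-\gamma')^2
\]
for a constant $C$. Exchanging $\gamma$ and $\gamma'$ shows that $M_\gamma(f)$ has zero derivative. Hence $M_\gamma(f)=M_0(f)$ for all $\gamma\in\Gamma$ and $f\in\N$.

Let $\Theta_\gamma$ be the set of maximisers of $L_\gamma(\phi,\cdot)$. It is finite, by analyticity and (B). Since $L_\gamma$ is affine in $f$ and the maximisers stay in a compact set, the right derivative of $M_\gamma\{(1-\epsilon)\phi+\epsilon\phi_\rho\}$ at $\epsilon=0$ is $\max_{\theta\in\Theta_\gamma}L_\gamma(\phi_\rho,\theta)-M_\gamma(\phi)$. Consequently,
\[
\max_{\theta\in\Theta_\gamma}L_\gamma(\phi_\rho,\theta)=\max_{\theta'\in\Theta_0}L_0(\phi_\rho,\theta')\qquad\text{for all }\rho>0.
\]
Some pair $(\theta,\theta')$ attains both maxima for uncountably many $\rho$. By (A), $(g^\gamma)_{e^\theta}=g_{e^{\theta'}}$, which completes the proof. \qed

\subsection*{Proof of Corollary 1}

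\begin{enumerate}[(i)]
\item The one-sided second derivatives of $T_c\phi$ at zero agree only if $c=0$.
\item The restriction of the mechanism to a line through the origin is base-robust, so Theorem \ref{main} applies on each line. Take three different rays from the origin. On each, $c$ is continuous and starts at zero. Either $c$ vanishes identically on one ray, or it takes a common nonzero value on two of them. In both cases \eqref{form} gives the result. \qed
\end{enumerate}

\subsection*{Proof of Theorem 3}

We may take $\mu=0$ and $\sigma=1$. Under a density $T_cf$, the variable $Z=|X|/(1-c\sgn X)$ is independent of $\sgn X$, and $Y=\sgn X/(1-c\sgn X)$ has mean zero. The scores for location and for $c$ are $Y\psi_f(Z)$ and $-YZ\psi_f(Z)$. Both have conditional mean zero given $Z$.

For sufficiency, note that a scale mixture of a two-piece kernel is two-piece with the same $c$. The scores for $\sigma$, $w_i$ and $\sigma_i$ are functions of $Z$. The residual of the score for $\gamma$, after projection on the scores for $\mu$ and $\sigma$, is therefore a combination of the two scores above. It is orthogonal to every function of $Z$, so $\mathcal I^*=\mathcal I$. This is the orthogonality found by Jones and Anaya-Izquierdo (2011).

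For necessity, we use the standard fact that C4 makes $\sqrt k$ continuously differentiable in $L^2$ (cf.\ van der Vaart, 1998, Lemma 7.6). So the scores have mean zero, and the probability of a fixed set is continuously differentiable in $\gamma$. Fix $\gamma$, and put
\[
A=\partial_\gamma k,\qquad B=-(xk)',\qquad C=-k'.
\]
The functions $B$ and $C$ are linearly independent, since neither $k$ nor $(x-\lambda)k$ can be constant. For $p=\sum_iw_ik_{\sigma_i}$, the scores for $\gamma$, $\sigma$ and $\mu$ are $A^p/p$, $B^p/p$ and $-p'/p$, where $A^p=\sum_iw_iA_{\sigma_i}$ and $B^p=\sum_iw_iB_{\sigma_i}$. They are in $L^2(p)$ by the Cauchy--Schwarz inequality. Let $e_p$ be the residual of the first after projection on the other two. Since $e_p$ has mean zero, $\mathcal I^*=\mathcal I$ means that
\begin{equation}\label{orth}
\ip{e_p}{k_{\sigma_j}}=0\quad\text{and}\quad\ip{e_p}{B_{\sigma_j}}=0\qquad\text{for all }j.
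\end{equation}

\emph{(i) Removing location and scale.} We add a very narrow component, which makes the location effectively known. Fix $p$ and apply \eqref{orth} to $(p+k_\epsilon)/2$, where $\epsilon\to0$. If $F/p,\tilde F/p\in L^2(p)$ and $G/k,\tilde G/k\in L^2(k)$, then
\[
\int\frac{F\tilde F}{p+k_\epsilon}\to\int\frac{F\tilde F}p,\qquad
\int\frac{G_\epsilon\tilde G_\epsilon}{p+k_\epsilon}\to\int\frac{G\tilde G}k,\qquad
\int\frac{FG_\epsilon}{p+k_\epsilon}\to0.
\]
The first two limits follow from dominated convergence, because $k_\epsilon$ and $p_{1/\epsilon}$ tend to zero locally in measure. For the third, split the integral at $|x|=\sqrt\epsilon$ and apply the Cauchy--Schwarz inequality to each part.

Thus, up to a common factor, the inner products of the scores converge to inner products in $L^2(p)\oplus L^2(k)$. The scores for $\gamma$ and $\sigma$, and $\epsilon$ times the score for $\mu$, correspond to
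\[
(A^p/p,\,A/k),\qquad(B^p/p,\,B/k),\qquad(0,\,C/k).
\]
The last two are linearly independent, so their projection coefficients converge, say to $b$ and $a$. In the limit, orthogonality to the location score gives $\int(A-aC-bB)C/k=0$. The second equation in \eqref{orth}, applied to the narrow component, gives $\int(A-aC-bB)B/k=0$. These two equations determine $b$, which therefore does not depend on $p$. Put $D=A-bB$. The first equation in \eqref{orth} gives, in the limit,
\begin{equation}\label{plain}
\int k_{\sigma_j}\frac{\sum_iw_iD_{\sigma_i}}{\sum_iw_ik_{\sigma_i}}=0.
\end{equation}
This holds for all choices of the $\sigma_i$ and all $j$. By homogeneity, it holds for all positive $w_i$, whether or not they sum to one.

\emph{(ii) A conditional form of \eqref{plain}.} Take $\sigma_1=1$ and $\sigma_2=\rho$. Differentiate the equation for $j=2$ in $w_1$ and the equation for $j=1$ in $w_2$, and subtract. We obtain
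\[
\int\frac{Dk_\rho-D_\rho k}{p}=0,\qquad p=\sum_iw_ik_{\sigma_i}.
\]
Differentiation under the integral is justified because $k_{\sigma_i}/p\leq1/w_i$. Further differentiation in the weights shows that this integrand is orthogonal to every polynomial in the bounded functions $k_{\sigma_i}/p$. It is therefore orthogonal to every bounded Borel function of them. Multiply it by $p/(k+k_\rho)$, which is a function of the same ratios, and write $d=D/k$. The product is integrable, so a truncation gives
\begin{equation}\label{cond}
\int_E\{d(x)-d(x/\rho)\}\frac{k_\rho(x)}{k(x)+k_\rho(x)}\,k(x)\,dx=0
\end{equation}
for every set $E$ determined by finitely many of the ratios $k_\sigma/k$. By the monotone class theorem, \eqref{cond} holds on the $\sigma$-field $\mathcal G$ generated by all these ratios.

\emph{(iii) The kernel is two-piece.} Suppose that the ratios separate the points of $\R$. They are continuous, so those with rational $\sigma$ already do. They then define a continuous injection into $\R^{\mathbb N}$, which maps compact sets to compact sets, and so $\mathcal G$ is the Borel $\sigma$-field. The function $d=\partial_\gamma\log k+b(1+xk'/k)$ is continuous on $\R$, so \eqref{cond} gives $d(x)=d(x/\rho)$ for all $x$ and $\rho$. Hence $d$ is constant. It has mean zero, so $A=bB$, which contradicts C4.

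There are therefore points $x\neq x'$ with $k(x/\sigma)/k(x)=k(x'/\sigma)/k(x')$ for all $\sigma>0$. Letting $\sigma\to\infty$ gives $k(x)=k(x')$, and hence $k(x/\sigma)=k(x'/\sigma)$ for all $\sigma$. If $x$ and $x'$ lay in the same closed half-line, continuity at zero would make $k$ constant on it, which is impossible. So they have opposite signs, and $k(-\lambda y)=k(y)$ for some $\lambda>0$ and all $y>0$. Writing $\lambda=(1+c)/(1-c)$, we conclude that $k(\cdot;\gamma)=T_{c(\gamma)}f^\gamma$ for an even density $f^\gamma$. The ratios are then functions of $Z$, and they separate the points of a half-line. So $\mathcal G$ is the $\sigma$-field generated by $Z$.

\emph{(iv) The base changes only in scale.} The above holds at every $\gamma$. The mass of the negative half-line is $\{1+c(\gamma)\}/2$, so $c$ is continuously differentiable, and so is $f^\gamma(z)=k[\{1-c(\gamma)\}z;\gamma]$ on $[0,\infty)\times\Gamma$. Since the score for $c$ has conditional mean zero, the conditional mean of $d(X)$ given $Z=z$ is
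\[
\bar d(z)=\frac{\partial_\gamma f^\gamma(z)+b(\gamma)\{zf^\gamma(z)\}'}{f^\gamma(z)},
\]
and that of $d(X/\rho)$ is $\bar d(z/\rho)$. By \eqref{cond}, these are equal for all $\rho$. So $\bar d$ is constant, and it vanishes because it has mean zero. Setting $z=0$ shows that $b(\gamma)$ is continuous. Let $\sigma(\gamma)>0$ solve $\sigma'/\sigma=b$. Then $\bar d=0$ says that $\sigma(\gamma)f^\gamma\{\sigma(\gamma)z\}$ has zero derivative in $\gamma$. Calling this density $f$, we have $f^\gamma=f_{\sigma(\gamma)}$. \qed

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arellano-Valle, R. B., G\'omez, H. W. and Quintana, F. A. (2005). Statistical inference for a general class of asymmetric distributions. \emph{J. Statist. Plann. Inference} 128, 427--443.
\item Azzalini, A. (1985). A class of distributions which includes the normal ones. \emph{Scand. J. Statist.} 12, 171--178.
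\item Azzalini, A. and Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. \emph{J. R. Stat. Soc. B} 65, 367--389.
\item Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. \emph{Ann. Math. Statist.} 37, 51--58.
\item Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\item Branco, M. D. and Dey, D. K. (2001). A general class of multivariate skew-elliptical distributions. \emph{J. Multivariate Anal.} 79, 99--113.
\item Fechner, G. T. (1897). \emph{Kollektivmasslehre}. Engelmann, Leipzig.
\item Fern\'andez, C. and Steel, M. F. J. (1998). On Bayesian modeling of fat tails and skewness. \emph{J. Amer. Statist. Assoc.} 93, 359--371.
\item Ferreira, J. T. A. S. and Steel, M. F. J. (2006). A constructive representation of univariate skewed distributions. \emph{J. Amer. Statist. Assoc.} 101, 823--829.
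\item Gouri\'eroux, C., Monfort, A. and Trognon, A. (1984). Pseudo maximum likelihood methods: theory. \emph{Econometrica} 52, 681--700.
\item Hardy, G. H., Littlewood, J. E. and P\'olya, G. (1952). \emph{Inequalities}, 2nd ed. Cambridge University Press.
\item Jones, M. C. (2014). Generating distributions by transformation of scale. \emph{Statist. Sinica} 24, 749--771.
\item Jones, M. C. (2015). On families of distributions with shape parameters. \emph{Int. Stat. Rev.} 83, 175--192.
\item Jones, M. C. and Anaya-Izquierdo, K. (2011). On parameter orthogonality in symmetric and skew models. \emph{J. Statist. Plann. Inference} 141, 758--770.
\item Jones, M. C. and Pewsey, A. (2009). Sinh-arcsinh distributions. \emph{Biometrika} 96, 761--780.
\item Ley, C. (2015). Flexible modelling in statistics: past, present and future. \emph{J. Soc. Fr. Stat.} 156, 76--96.
\item Newey, W. K. and Steigerwald, D. G. (1997). Asymptotic bias for quasi-maximum-likelihood estimators in conditional heteroskedasticity models. \emph{Econometrica} 65, 587--599.
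\item Rossell, D. and Rubio, F. J. (2018). Tractable Bayesian variable selection: beyond normality. \emph{J. Amer. Statist. Assoc.} 113, 1742--1758.
\item Rubio, F. J. and Steel, M. F. J. (2015). Bayesian modelling of skewness and kurtosis with two-piece scale and shape distributions. \emph{Electron. J. Stat.} 9, 1884--1912.
\item Stein, C. (1956). Efficient nonparametric testing and estimation. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1, 187--195.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.
\end{list}

\end{document}
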